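# Limitations of Embeddings in Euclidean Half Spaces: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-David, Eiron and Simon showed that almost all finite concept classes of constant VC dimension can be embedded in half spaces only in high dimension and only with a small margin, even when some errors are allowed. Their proof and its later refinements count the embeddable classes by means of real algebraic geometry.

We give a short proof that needs no algebraic geometry. We bound the number of embeddable classes by the squared rank of one auxiliary matrix, by rescaling its rows and columns and computing a trace. The margin bound comes from a separate, direct count. The argument is self-contained and gives the theorem at full strength. It also removes the logarithmic factors from both of the original bounds.

**Keywords:** Concept Learning, Embeddings in Half Spaces, Sign Rank, Matrix Scaling

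## 1. Introduction

Kernel methods learn a concept class by mapping its instances to a Euclidean space in which every concept becomes a half space. The usual generalization guarantees then require a low dimension or a large margin. A class of small VC dimension generalizes well without any such map, which raises the following question:

> Does a class of small VC dimension always have an embedding in half spaces with a low dimension, or one with a large margin?

Ben-David, Eiron and Simon (2002) proved that the answer is negative for almost every class. Fix $d\ge2$, put $\rho=(2^d+d-2)/(d2^d-1)$, and fix $\delta\in(\rho,1]$. Consider the Boolean $n\times n$ matrices of VC dimension smaller than $2d$. Their main theorem (Corollary 14 and Theorem 21 of their paper) says that all but a fraction $2^{-l/2}$ of these matrices admit only embeddings with

$$\text{dimension }\ \Omega\!\left(\frac{n^{1-\rho}}{\log n}\right)\qquad\text{and margin }\ O\!\left(\frac{\log n}{\sqrt{n^{1-\rho}}}\right),$$

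even if each half space may err on a fraction $n^{-\delta}$ of the instances. Here $l=\lfloor(1-\frac1{(2^d)!\,d!})n^{2-\rho}\rfloor$. (They write $\gamma$ for both the margin and the exponent $\delta$.)

Their proof compares two numbers: many matrices have small VC dimension, and few embed in low dimension. The difficulty lies in the second count. They quote it from Alon, Frankl and Rödl (1985), who derive it from the Milnor–Thom bound on the topology of real algebraic sets. Alon, Moran and Yehudayoff (2016) give the simplest earlier version of the argument known to us, along with better exponents for the hardest class of a given VC dimension. They quote the theorem of Warren (1968), which again rests on counting connected components of real algebraic sets. Recent counting arguments have the same dependence (Bindua et al., 2026; Frick et al., 2026).

We keep the comparison and replace its hard ingredient by two short proofs.

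In Section 3 we prove that at most $(n+1)^{2n(2r+1)}$ matrices embed in dimension $r$. This uses the maximum of a continuous function on a simplex, the Cauchy–Schwarz inequality, and the fact that the trace is the sum of the eigenvalues. We conclude that almost all matrices of VC dimension smaller than $2d$ require dimension $\Omega(n^{1-\rho})$.

In Section 4 we show that almost all of them admit only margin $O(1/\sqrt{n^{1-\rho}})$. The original proof reduces this to the dimension bound. Ours describes a large margin embedding by a few bits and counts the descriptions. Its only additional tool is Hoeffding's inequality.

Several of the ideas are borrowed. Rónyai, Babai and Ganapathy (2001) counted the *zero* patterns of polynomials through the dimension of the space spanned by their products. We use such products for *sign* patterns, with an inequality of Forster (2002) in place of their linear independence argument. Forster's proof of that inequality puts vectors in radial isotropic position. We prove it with the simpler diagonal scaling of Sinkhorn (1967), whose existence follows from a standard potential function (see Idel, 2016). Barak et al. (2011) used diagonal scaling earlier to bound the rank of design matrices. Lemma 7 is the classical deletion method (see Bollobás, 1978), and Lemma 10 uses the random hyper-planes of Goemans and Williamson (1995) and Charikar (2002).

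The two steps that we have not seen elsewhere are the scaling proof of Forster's inequality and the derivation of the counting bound from it. Counting and Forster's method are usually treated as separate techniques (see, for example, Bun and Juvekar, 2026).

## 2. Definitions

We recall the two notions of embedding (Subsection 2.1) and the relevant families of matrices (Subsection 2.2), both following Ben-David et al. (2002). Subsection 2.3 fixes some notation.

### 2.1 Embeddings and Margins

A class of $n$ concepts over $n$ instances is a matrix $F\in\{0,1\}^{n\times n}$, with one row per concept. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the corresponding operator norm of a matrix.

**Definition 1** *An* arrangement *in $\mathbb R^r$ consists of points $u_1,\dots,u_n\in\mathbb R^r$, weight vectors $w_1,\dots,w_n\in\mathbb R^r$ and thresholds $\tau_1,\dots,\tau_n\in\mathbb R$. It* represents *the Boolean matrix whose entry $(i,j)$ is $1$ exactly when $w_i\cdot u_j>\tau_i$. Let $\mathcal E(n,r)$ be the family of matrices so represented. A matrix is* $\eta$-approximately embeddable in dimension $r$ *if some member of $\mathcal E(n,r)$ differs from it in at most $\eta n$ entries of each row.*

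**Definition 2** *A matrix $F$ is* $\eta$-approximately embeddable with margin $\gamma>0$ *if there is an arrangement, in any dimension, with all $\|u_j\|\le1$ and all $\|w_i\|=1$, such that*

$$(2F_{ij}-1)(w_i\cdot u_j-\tau_i)\ge\gamma\tag{1}$$

*fails for at most $\eta n$ entries of each row.*

Exact embeddings are the case $\eta=0$.

### 2.2 Matrices of Small VC Dimension

A set of columns is *shattered* if every $0/1$ pattern on it occurs in some row. The *VC dimension* is the largest size of a shattered set.

**Definition 3** *Among the Boolean $n\times n$ matrices, $\mathcal D(n,d)$ consists of those of VC dimension smaller than $d$, and $\mathcal Z(n,s,t)$ consists of those with no all-ones submatrix on $s$ rows and $t$ columns.*

**Lemma 4** *(Ben-David et al., 2002)* $\mathcal Z(n,2^d,d)\subseteq\mathcal D(n,2d)$.

**Proof** If $2d$ columns are shattered, the $2^d$ patterns on them that begin with $d$ ones give an all-ones $2^d\times d$ submatrix. ■

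### 2.3 Some Notation

From now on $s,t\ge2$ are fixed integers, $n$ tends to infinity, and

$$\rho=\frac{s+t-2}{st-1},\qquad c=\frac{\rho}{16},\qquad L=n^{2-\rho}.$$

The number $\rho$ is the sum $\alpha(s,t)+\beta(s,t)$ of the original paper. It satisfies $0<\rho<1/s+1/t\le1$ and $s+t-\rho st=2-\rho$. In particular, $n=o(L)$.

The *distance* between two Boolean matrices is the number of entries in which they differ. Let $V(x)$ be the number of matrices within distance $x$ of a given one. For $0<x\le n^2$, the binomial theorem gives $(x/n^2)^xV(x)\le(1+x/n^2)^{n^2}\le e^x$, so

$$V(x)\le(en^2/x)^x.\tag{2}$$

## 3. A Lower Bound on the Dimension of Embeddings

We first bound the number of embeddable matrices from above. We then compare it with the number of matrices of small VC dimension.

### 3.1 Counting Embeddable Matrices Through Matrix Scaling

**Theorem 5** *(Forster, 2002) Let $A$ be a real $N\times K$ matrix without zero entries, and let $H\in\{-1,1\}^{N\times K}$ be its matrix of signs. Then $\operatorname{rank}A\ge\sqrt{NK}/\|H\|$.*

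**Proof** On the nonzero vectors $y\in[0,\infty)^K$, consider

$$\Phi(y)=\frac{\prod_j y_j^{N/K}}{\prod_i\sum_j|A_{ij}|\,y_j}.$$

This function is continuous and satisfies $\Phi(\lambda y)=\Phi(y)$ for $\lambda>0$. By compactness of the simplex, it attains its maximum at some $y$. It vanishes exactly when a coordinate does, so this $y$ is strictly positive. Put

$$B_{ij}=\frac{A_{ij}\,y_j}{\sum_k|A_{ik}|\,y_k}.$$

We have multiplied rows and columns by positive numbers, so $B$ has the same rank and the same signs as $A$. Moreover,

$$\sum_j|B_{ij}|=1\quad\text{for all }i,\qquad\sum_i|B_{ij}|=\frac NK\quad\text{for all }j.$$

The first identity holds by construction, and the second is the equation $y_j\,\partial\ln\Phi/\partial y_j=0$. By Cauchy–Schwarz, every $z\in\mathbb R^K$ satisfies

$$\|Bz\|^2\le\sum_i\Big(\sum_j|B_{ij}|\Big)\Big(\sum_j|B_{ij}|\,z_j^2\Big)=\frac NK\|z\|^2,$$

so $\|B\|\le\sqrt{N/K}$. The matrix $BH^{\mathsf T}$ has at most $\operatorname{rank}A$ nonzero complex eigenvalues, counted with multiplicity, and each has modulus at most $\|B\|\,\|H\|$. Hence

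$$N=\sum_{i,j}|B_{ij}|=\operatorname{tr}(BH^{\mathsf T})\le\operatorname{rank}A\cdot\sqrt{N/K}\cdot\|H\|.\qquad■$$

Applied directly to an $n\times n$ concept class, Theorem 5 never gives more than $\sqrt n$, because $\|H\|\ge\sqrt n$. We apply it instead to a matrix with one row for each embeddable class.

**Theorem 6** *For all $n,r\ge1$, we have $|\mathcal E(n,r)|\le(n+1)^{2n(2r+1)}$.*

**Proof** View an arrangement as a point $x\in\mathbb R^{n(2r+1)}$. For each of the $K=2^{n^2}$ sets $T\subseteq\{1,\dots,n\}^2$, define the polynomial

$$p_T(x)=\prod_{(i,j)\in T}(w_i\cdot u_j-\tau_i).$$

For each of the $N=|\mathcal E(n,r)|$ matrices $F\in\mathcal E(n,r)$, fix an arrangement $x_F$ that represents it. By raising the thresholds slightly, we may assume that no factor $w_i\cdot u_j-\tau_i$ vanishes at $x_F$. Let $A$ be the $N\times K$ matrix with entries $A_{F,T}=p_T(x_F)$.

Each variable occurs in at most $n$ factors of $p_T$, with degree one in each. So all the $p_T$ lie in the span of the monomials of degree at most $n$ in each variable, and

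$$\operatorname{rank}A\le(n+1)^{n(2r+1)}.$$

The sign of $A_{F,T}$ is $H_{F,T}=\prod_{(i,j)\in T}(2F_{ij}-1)$. Therefore

$$\sum_TH_{F,T}H_{G,T}=\prod_{i,j}\big(1+(2F_{ij}-1)(2G_{ij}-1)\big)=\begin{cases}K&\text{if }F=G,\\0&\text{otherwise.}\end{cases}$$

Thus $HH^{\mathsf T}=KI$ and $\|H\|=\sqrt K$. Theorem 5 now gives $\sqrt N\le\operatorname{rank}A\le(n+1)^{n(2r+1)}$. ■

### 3.2 The Dimension Bound for the Majority of Classes

The original proof takes one matrix of $\mathcal Z(n,s,t)$ with many ones and counts the matrices below it. We count all the outcomes of the deletion method, which gains a factor $\log n$ in the exponent.

**Lemma 7** $|\mathcal Z(n,s,t)|\ge n^{(\rho/2-o(1))L}=n^{(8c-o(1))L}$.

**Proof** Choose uniformly at random a matrix with exactly $\lfloor L\rfloor$ ones. Any $st$ given entries are all ones with probability at most $(L/n^2)^{st}=n^{-\rho st}$. The expected number of all-ones $s\times t$ submatrices is therefore at most

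$$\frac{n^{s+t-\rho st}}{s!\,t!}\le\frac L4.$$

By Markov's inequality, at least half of the choices have at most $L/2$ such submatrices. Changing one entry of each submatrix to zero shows that these choices are within distance $L/2$ of $\mathcal Z(n,s,t)$. Using $\binom ab\ge(a/b)^b$, we get

$$|\mathcal Z(n,s,t)|\cdot V(L/2)\ge\frac12\binom{n^2}{\lfloor L\rfloor}\ge\frac12\,n^{\rho\lfloor L\rfloor}.$$

Finally, (2) gives $V(L/2)\le(2en^\rho)^{L/2}=n^{(\rho/2+o(1))L}$. ■

**Theorem 8** *Let $n$ be sufficiently large, and let $\mathcal F\supseteq\mathcal Z(n,s,t)$ be a family of Boolean $n\times n$ matrices. At most a fraction $n^{-cL}$ of $\mathcal F$ is $cn^{-\rho}$-approximately embeddable in a dimension $r\le cn^{1-\rho}$.*

**Proof** Since $\mathcal E(n,r)$ grows with $r$, we may take $r=\lfloor cn^{1-\rho}\rfloor$. Theorem 6 gives

$$|\mathcal E(n,r)|\le(n+1)^{4cL+2n}=n^{(4c+o(1))L}.$$

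Each matrix in question is within distance $cL$ of $\mathcal E(n,r)$. By (2) and $\rho<1$, we have $V(cL)\le(en^\rho/c)^{cL}\le n^{cL}$ for large $n$. By Lemma 7, the fraction is at most

$$\frac{n^{(4c+o(1))L}\cdot V(cL)}{|\mathcal Z(n,s,t)|}\le n^{(4c+c-8c+o(1))L}\le n^{-cL}.\tag{3}$$

■

Lemma 4 allows us to take $\mathcal F=\mathcal D(n,2d)$.

**Corollary 9** *Fix $d\ge2$ and let $(s,t)=(2^d,d)$. For sufficiently large $n$, all but a fraction $n^{-cL}$ of the matrices in $\mathcal D(n,2d)$ have $cn^{-\rho}$-approximate embeddings only in dimensions*

$$r>cn^{1-\rho}=\omega\big(n^{1-1/2^d-1/d}\big).$$

These statements contain Theorem 12 and Corollaries 13 and 14 of Ben-David et al. (2002). Their exceptional fraction is $2^{-l/2}$ with $l=\lfloor(1-\frac1{s!\,t!})L\rfloor\le L$, and their error rate is $n^{-\delta}$ with a fixed $\delta>\rho$. For large $n$,

$$n^{-cL}\le2^{-l/2}\qquad\text{and}\qquad n^{-\delta}\le cn^{-\rho}.\tag{4}$$

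## 4. An Upper Bound on the Margin of Embeddings

The margin bound does not need Subsection 3.1. Let $\mathcal B(n,k)$ be the family of matrices represented by arrangements whose points and weight vectors lie in $\{-1,1\}^k$ and whose thresholds are zero. Such an arrangement consists of $2nk$ signs, so $|\mathcal B(n,k)|\le4^{nk}$.

We use the inequality of Hoeffding (1963) in the following form. A sum of $k$ independent $\{-1,1\}$-valued variables, each with mean at least $\mu>0$, is nonpositive with probability at most $e^{-k\mu^2/2}$.

**Lemma 10** *Let $0<\gamma\le1$ and $k=\lfloor100\gamma^{-2}\ln n\rfloor+1$. If $F$ is $\eta$-approximately embeddable with margin $\gamma$, then $F$ is within distance $\eta n^2$ of $\mathcal B(n,k)$.*

**Proof** Fix an arrangement as in Definition 2, and call an entry *good* if it satisfies (1). Replace each threshold outside $[-2,2]$ by the nearer endpoint. Good entries stay good, since $|w_i\cdot u_j|\le1$ and $\gamma\le1$. The nonzero vectors $a_i=(w_i,-\tau_i)$ and $b_j=(u_j,1)$ now satisfy $\|a_i\|\,\|b_j\|\le\sqrt{10}$.

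Let $g$ be a standard Gaussian vector, and let $\theta$ be the angle between $a_i$ and $b_j$. The projection of $g$ on a plane containing both vectors has a uniformly distributed direction, so $g\cdot a_i$ and $g\cdot b_j$ have opposite signs with probability $\theta/\pi$. At a good entry, the variable $(2F_{ij}-1)\operatorname{sgn}(g\cdot a_i)\operatorname{sgn}(g\cdot b_j)$ therefore has mean

$$(2F_{ij}-1)\Big(1-\frac{2\theta}\pi\Big)=\frac2\pi\arcsin\frac{(2F_{ij}-1)\,a_i\cdot b_j}{\|a_i\|\,\|b_j\|}\ge\frac{2\gamma}{\pi\sqrt{10}}\ge\frac\gamma5.$$

Take independent copies $g_1,\dots,g_k$ of $g$, and put

$$w_i'=\big(\operatorname{sgn}(g_h\cdot a_i)\big)_{h=1}^k,\qquad u_j'=\big(\operatorname{sgn}(g_h\cdot b_j)\big)_{h=1}^k.$$

Almost surely these vectors lie in $\{-1,1\}^k$. At a good entry, the probability that $(2F_{ij}-1)\,w_i'\cdot u_j'\le0$ is at most $e^{-k\gamma^2/50}<n^{-2}$. By the union bound, some outcome represents a member of $\mathcal B(n,k)$ that agrees with $F$ at every good entry. ■

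**Theorem 11** *Let $n$ be sufficiently large, and let $\mathcal F\supseteq\mathcal Z(n,s,t)$ be a family of Boolean $n\times n$ matrices. At most a fraction $n^{-cL}$ of $\mathcal F$ is $cn^{-\rho}$-approximately embeddable with a margin*

$$\gamma\ge\frac6{\sqrt{cn^{1-\rho}}}.$$

*In particular, this holds for $\mathcal F=\mathcal D(n,2d)$ with $(s,t)=(2^d,d)$.*

**Proof** It suffices to treat $\gamma=6/\sqrt{cn^{1-\rho}}$, which is at most $1$ for large $n$. By Lemma 10, each matrix in question is within distance $cL$ of $\mathcal B(n,k)$, where $nk\le\frac{100}{36}cL\ln n+n$. Since $\frac{100}{36}\ln4<4$, we have

$$|\mathcal B(n,k)|\le4^{nk}\le n^{(4c+o(1))L}.$$

The fraction is therefore bounded by (3). ■

By (4), this contains Theorem 21 of Ben-David et al. (2002), and the proof of their main theorem is complete.

## 5. Conclusions and Open Problems

Almost all classes of constant VC dimension need a high dimension and admit only a small margin, and both facts follow from elementary linear algebra and probability. The proof above also improves each of the two original bounds by a factor $\log n$, with a larger error rate and a smaller exceptional fraction.

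Theorem 6 uses little about half spaces. Given $M$ real polynomials of degree at most $D$ in $k$ variables, the products of their subsets span a space of dimension at most $\binom{MD+k}{k}$. The same proof shows that the polynomials take at most $\binom{MD+k}{k}^2$ sign patterns in $\{-1,1\}^M$. Warren's bound, for $M\ge k$, is $(4eDM/k)^k$. The elementary argument thus loses essentially a factor two in the exponent, which here affects only the constant $c$. We do not know whether an equally simple argument can avoid this loss.

Like the original theorem, ours concerns square matrices. Ben-David et al. (2002) conjecture a similar statement for classes with many more concepts than instances, and our argument does not settle that conjecture.
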